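# The Value of a Little Feedback in Downlink Systems without CSI: A Square-Root Law for Statistically Identical Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station without channel state information (CSI) usually still hears a little from its receivers, such as the acknowledgments (ACKs) of rateless codes. Such systems are commonly measured against the ergodic rate $C$ of infinitely long codes. We determine *how far above $C$ delayed feedback of small rate $\rho$ can take a memoryless downlink* with independent, statistically identical receivers. For two receivers with Gaussian block fading and feedback computed from past channel gains, we find the capacity region up to $o(\sqrt\rho)$. The sum capacity is $C+\sqrt{\rho V/2}+o(\sqrt\rho)$, where $V$ is an explicit variance of mutual information. The packet erasure channel obeys the same law. For two or more receivers and arbitrary feedback, the gain is $\Theta(\sqrt\rho)$ on every channel that meets a moment condition and a noisiness condition. If the transmitter also has continuously distributed estimates of a regular finite-state fading channel, the gain from channel-state feedback becomes $\Theta(\rho^{2/3})$. Finally, in the mutual-information accumulation model without CSI, rateless codes of large average block-size $L$ exceed $C$ by order $1/\sqrt L$, using only ACKs and overhearing.

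## I. Introduction

Opportunistic scheduling needs CSI, and CSI is expensive to collect. Sun, Koksal, Lee and Shroff [1] showed how to run a downlink with little or none of it. Their controller uses rateless codes of average block-size $L$ and receives about one ACK every $L$ slots. Its utility is within $O(1/L)$ of that of infinitely long codes. The approach was extended to multicast in [2].

In these works feedback serves to approach the infinite block-size benchmark. That benchmark bounds schemes in which each unicast slot serves one scheduled receiver, but it does not bound all codes. This leaves a basic question: "what is the best that a downlink without CSI can do with very little feedback?"

Feedback does not enlarge the capacity region of a physically degraded broadcast channel [3]. With independent receivers it can, as is known for Gaussian [4], erasure [5] and multi-antenna [6] channels. A general scheme appears in [7], and Larsson et al. [8] derived the throughput of network-coded hybrid ARQ.

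Less is known when feedback is scarce. Wu and Wigger [9] proved that any positive feedback rate helps on a large class of channels, including binary symmetric, erasure and Gaussian channels with unequal receivers. Vahid [10] gave an outer bound for the erasure channel with rate-limited state feedback from one receiver. For the different problem of encoder cooperation in multiple access, Noorzad, Effros and Langberg [11] found an achievable gain of square-root order. To our knowledge, neither the order nor the leading coefficient of the gain from low-rate feedback was known for the downlinks studied here.

There are two difficulties. First, the gain vanishes with the feedback rate, so a scheme cannot afford any fixed rate loss. Second, a converse must cover interactive feedback that describes arbitrary functions of long channel histories, and it must be accurate to lower order than the gain. Our contributions are as follows.

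- For two independent and identically fading receivers with channel-state feedback of rate $\rho$, we determine the capacity region up to $o(\sqrt\rho)$ (Theorem 1). This holds for every nondegenerate fading law with finite mean gain, and for the erasure channel. The optimal scheme transmits first and decides afterwards which receiver each transmission served.
- We prove a $\Theta(\sqrt\rho)$ law for two or more independent, identical receivers with arbitrary feedback, under two mild conditions on the channel (Theorem 2). It covers the binary symmetric, erasure, Gaussian and fading channels.
- With imperfect CSI, in a finite-state model with continuous estimates and channel-state feedback, we show that the exponent changes from $1/2$ to $2/3$ (Theorem 3).
- For identical receivers without CSI, we show that overhearing reverses the tradeoff of [1]. In the decoding model of [1], a large finite block-size $L$ gains order $1/\sqrt L$ over infinite block-size (Theorem 4).

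Several ingredients are borrowed. Sending a sum before knowing who will use it appears in [6]. Block-Markov updates in a common layer appear in [7], [9]. The converses use the telescoping identity of [12], conditioning and martingale ideas from interactive communication [13], [14], a single-crossing argument in the spirit of [15], and Marton's coupling [16].

## II. Problem Formulation

Logarithms are natural. The letter $c$ denotes positive constants that do not depend on the code or on $\rho$. We write $\mu(f)=\int f\,d\mu$.

### A. Downlink Channel

One transmitter serves $S\ge2$ receivers over a memoryless channel. Given the input $X_t$ in slot $t$, the outputs $Y_{1,t},\dots,Y_{S,t}$ are independent with a common law $\Gamma_{X_t}$. The input may be subject to a constraint on its expected time-average cost.

Our main example is the *fading downlink*. Here $X_t\in\mathbb C^K$, and receiver $s$ observes
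$$Y_{s,t}=\big(g_{s,t},\ \sqrt{g_{s,t}}\,X_t+Z_{s,t}\big).$$
The noises are independent $\mathcal{CN}(0,I_K)$ vectors. The gains $g_{s,t}\geq 0$ are i.i.d. over $s$ and $t$, with a nondegenerate law $\mu$ of finite mean. The power constraint is $\sum_{t\le n}E\|X_t\|^2\le nKP$. Data rates are in nats per symbol, and $K=1$ for general channels.

### B. Feedback and Codes

The messages $W_1,\dots,W_S$ are independent and uniform, with rates $R_s$. All terminals share randomness $\omega$, such as a codebook seed.

After each slot, the receivers in turn send symbols from countable alphabets. A symbol may depend on $\omega$, on all earlier symbols, and on the sender's outputs so far. The whole transcript $F$ must satisfy
$$H(F\mid\omega)\le n\rho .\tag{1}$$
Thus $\rho$ is the total feedback rate in nats per slot, and it includes information carried by timing. We speak of *channel-state feedback* when the symbols depend on the outputs only through the gains. The ACKs in [1] are of this kind.

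The input $X_t$ is a function of the messages, $\omega$, and the feedback sent before slot $t$. Receiver $s$ decodes from $(Y_s^n,F,\omega)$. The capacity region is the closure of the set of rates achievable with vanishing error probability, and $C_{\rm sum}(\rho)$ is the largest sum rate in it. Without feedback, the region is $\sum_sR_s\le C$, where $C$ is the single-user capacity.

### C. The Variance Function

For the fading downlink, let
$$\bar I(p)=E\ln(1+pg),\qquad v(p)=\operatorname{Var}\ln(1+pg),\qquad C=\bar I(P).$$
The answer will be expressed through
$$V(r)=\max\big\{E\,v(p):\ p\text{ a random variable in }[0,P],\ E\,\bar I(p)\le r\big\}.\tag{2}$$
This function is concave, nondecreasing and bounded. Since $\ln^2(1+x)\le x$ and $\bar I(p)\ge pC/P$, we also have $V(r)\le cr$. Hence $V$ is uniformly continuous.

## III. Coding with Low-Rate Feedback

### A. Deferred Scheduling Algorithm

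Divide time into groups of $m$ slots and frames of $N$ groups. Choose independent variables $U$ and $M$, with $M$ uniform on $\mathbb Z_Q$. Choose an input block $X=x(U,M)$ that meets the cost constraint, and let $Y_s$ be the output of receiver $s$ over one group. Finally, choose a statistic $\Xi$ of $(U,Y_1)$ and a function $\varphi(\Xi)\in[-1,1]$.

**Deferred Scheduling Algorithm (DSA):**

- **Encoding:** For group $j$, take fresh data symbols $A_j,B_j\in\mathbb Z_Q$ for receivers 1 and 2, and set $M_j=A_j+B_j$. A common message selects $U^N$ from a fresh i.i.d. codebook. Send $x(U_j,M_j)$. Both receivers decode the common message.
- **Feedback:** Receiver 1 sends $Nm\rho$ nats that specify labels $T_j\in\{1,2\}$. The labels simulate the rule $\Pr\{T_j=1\mid\Xi_j\}=(1+\varphi(\Xi_j))/2$.
- **Scheduling:** Group $j$ is now assigned to receiver $T_j$. The next common message contains the feedback and, for $s=1,2$, a hash of $(M_j:T_j=s)$. It also contains $B_j$ if $T_j=1$, and $A_j$ if $T_j=2$. Its remaining room carries ordinary data.
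- **Decoding:** Receiver $T_j$ recovers $M_j$ with the help of its hash, and subtracts the other receiver's symbol. The other receiver reads its own symbol from the common message.

### B. Performance Analysis

In *Step One* we find the rates achieved by Algorithm DSA. In *Step Two* we show that no code does better to first order on the two-receiver fading downlink with channel-state feedback.

#### 1) Step One

Define
$$\lambda_s=-\ln\Pr(M\mid U,Y_s),\qquad \sigma^2=E\big[(E[\lambda_2-\lambda_1\mid\Xi])^2\big].$$
Thus $\sigma$ measures how well receiver 1 can tell whether it is ahead of receiver 2.

**Lemma 1.** *If $m\rho>E[\varphi^2/2+\varphi^4/4]$, then Algorithm DSA achieves every pair with $mK\min(R_1,R_2)\ge\ln Q$ and*
$$mK(R_1+R_2)<I(X;Y_1)+\tfrac12E[\varphi\,(\lambda_2-\lambda_1)]-m\rho.\tag{3}$$
*As $\rho\to0$, one can choose $\varphi$ so that the right side is at least $I(X;Y_1)+\sigma\sqrt{m\rho/2}-o(\sqrt\rho)$.*

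*Proof.* See Appendix A. ∎

We want $\sigma$ to be large and $\ln Q$ to be small, which calls for a good inner code. A fixed inner code of finite length, however, loses a fixed amount of rate. We avoid this loss by making the inner codebook part of $U$, so that the choice of codebook itself carries data.

**Lemma 2.** *On the fading downlink, for all $r,\varepsilon>0$ there are $m,Q,U,x$ such that, with $\Xi$ the gains of receiver 1,*
$$\ln Q\le mKr,\qquad I(X;Y_1)=mKC,\qquad \sigma^2\ge mK^2(V(r)-\varepsilon).$$

*Proof.* See Appendix B. ∎

#### 2) Step Two

Consider any code for two receivers with channel-state feedback. Let $G=(\omega,g_1^n,g_2^n)$. It determines $F$, and it is independent of the messages and the noises. Put $P_t=E[\|X_t\|^2\mid G]/K$. For each value of $G$, and a fresh noise $Z$, define
$$a_t(\gamma)=\tfrac1KI(X_t;\sqrt\gamma X_t+Z\mid W_1,Y_2^{t-1}),$$
$$b_t(\gamma)=\tfrac1KI(X_t;\sqrt\gamma X_t+Z\mid W_1,Y_2^{t-1},Y_{1,t+1}^n).$$
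Both functions, and also $P_t$, are determined by
$$\mathcal G_t=(\omega,F,g_2^{t-1},g_{1,t+1}^n).$$
Moreover, $a_t$ and $P_t$ are fixed before slot $t$, so they are independent of $(g_{1,t},g_{2,t})$. Let $\nu_{s,t}$ be the law of $g_{s,t}$ given $\mathcal G_t$.

Let $J_t=I(W_2;Y_2^t,Y_{1,t+1}^n\mid W_1,G)/K$. Fano's inequality gives
$$n(R_1+R_2)-o(n)\le\tfrac1KI(W_1;Y_1^n\mid G)+J_n=\tfrac1KI(W_1,W_2;Y_1^n\mid G)+J_n-J_0 .$$
The first term on the right is at most $\sum_tE\bar I(P_t)$. By the chain rule,
$$J_t-J_{t-1}=E[b_t(g_{2,t})-b_t(g_{1,t})]=E(\nu_{2,t}-\nu_{1,t})(b_t).$$
By causality, $E\nu_{s,t}(a_t)=Ea_t(g_{s,t})=E\mu(a_t)$ for both $s$. We may therefore replace $b_t$ by $f_t=b_t-a_t/2$. Also, $\sum_tE\mu(a_t)=J_n\le nR_2$. With $t$ uniform on $\{1,\dots,n\}$, we obtain
$$R_1+R_2\le E\bar I(P_t)+E(\nu_{2,t}-\nu_{1,t})(f_t)+o_n(1),\qquad E\mu(a_t)\le R_2.\tag{4}$$

It remains to bound the variance of $f_t$ and the distance between $\nu_{1,t}$ and $\nu_{2,t}$. The next lemma shows that Gaussian inputs maximize the variance of mutual information at a given mean.

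**Lemma 3.** *We have $a_t(0)=b_t(0)=0$ and $a_t(\gamma)\le\ln(1+P_t\gamma)$. For $\gamma<\gamma'$,*
$$0\le b_t(\gamma')-b_t(\gamma)\le a_t(\gamma')-a_t(\gamma)\le P_t(\gamma'-\gamma).\tag{5}$$
*If $p_t\in[0,P_t]$ solves $\bar I(p_t)=\mu(a_t)$, then*
$$4\operatorname{Var}_\mu f_t\le\operatorname{Var}_\mu a_t\le v(p_t).$$

*Proof.* See Appendix C. ∎

Let $D_t=E[D(\nu_{1,t}\|\mu)+D(\nu_{2,t}\|\mu)]$. Fix a finite partition of the gains into cells of positive $\mu$-probability. Let $\phi_{s,t}$ be the function equal to $\nu_{s,t}(\mathcal I)/\mu(\mathcal I)-1$ on each cell $\mathcal I$. Norms and inner products are those of $L^2(\mu)$.

**Lemma 4.** *We have $\sum_tD_t\le n\rho$. For every $\varepsilon\in(0,1)$ and every $t$, there is an event $\mathcal A_t$ with*
$$\Pr(\mathcal A_t^c)\le c_\varepsilon D_t,\qquad E\big[\|\phi_{2,t}-\phi_{1,t}\|^2;\mathcal A_t\big]\le\frac{2D_t}{1-\varepsilon},$$
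*where $c_\varepsilon$ depends only on $\varepsilon$, $\mu$ and the partition.*

*Proof.* See Appendix D. ∎

The triangle inequality would give 4 in place of 2. The improvement holds because each feedback symbol changes only one of the two posteriors. The two steps now meet.

**Theorem 1.** *Consider the two-receiver fading downlink with channel-state feedback, and let*
$$\Psi_\rho(R_1,R_2)=C+\sqrt{\tfrac{\rho}{2}\,V\big(\min(R_1,R_2)\big)}.$$
*There is a function $e(\rho)=o(\sqrt\rho)$ with the following properties.*

1. *Every achievable pair satisfies $R_1+R_2\le\Psi_\rho+e(\rho)$.*
2. *Every nonnegative pair with $R_1+R_2\le\Psi_\rho-e(\rho)$ is achievable, with feedback from one receiver only.*

*In particular,*
$$C_{\rm sum}(\rho)=C+\sqrt{\rho\,V(C/2)/2}+o(\sqrt\rho).$$

*Proof.* See Appendix E. ∎

The coefficient does not depend on $K$. For Rayleigh fading, $v(p)$ increases to $\operatorname{Var}\ln g=\pi^2/6$. The coefficient of $\sqrt\rho$ therefore tends to $\pi/\sqrt{12}$ at high SNR.

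**Corollary 1.** *Suppose two receivers get each packet independently with probability $q\in(0,1)$, and the feedback depends on the outputs only through the erasure patterns. With rates in packets per slot, Theorem 1 holds with $C=q$ and $V(r)=(1-q)\min(r,q)$. Hence*
$$C_{\rm sum}(\rho)=q+\tfrac12\sqrt{q(1-q)\rho}+o(\sqrt\rho).$$

*Proof.* See Appendix E. ∎

### C. General Channels and Arbitrary Feedback

The square-root order requires neither fading nor a restriction on the feedback. Consider the following conditions.

**(A)** There are a probability measure $\Gamma^0$ and constants $\alpha\in(0,1]$, $B<\infty$ such that $E[(d\Gamma_X/d\Gamma^0)(Y)^\alpha]\le B$ for every input law that meets the cost constraint.

**(B)** There is a capacity-achieving input law such that, for independent samples $X,X'$ from it, $\Gamma_X$ and $\Gamma_{X'}$ are with positive probability neither equal nor mutually singular.

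Condition (A) holds for every finite output alphabet. It also holds for the Gaussian and fading channels. There, let $\Gamma^0$ be the product of the gain law and a density proportional to $(1+\|y\|^2)^{-K-1}$, and take $\alpha=1/(K+1)$. Condition (B) says that the channel is noisy on the inputs it uses.

**Theorem 2.** *Under (A) and (B), for every fixed $S\ge2$ and arbitrary feedback subject to (1),*
$$C_{\rm sum}(\rho)=C+\Theta(\sqrt\rho)\qquad(\rho\to0).$$

*Proof.* See Appendix F. ∎

### D. Imperfect CSI

With channel estimates, the receivers are no longer alike within a slot, and the gain comes from slots in which they are nearly tied. We modify the fading downlink as follows.

The gains take values $0<\gamma_1<\dots<\gamma_J$, with $J\ge2$. Before slot $t$, all terminals learn estimates $\theta_{s,t}\in[0,1]$. The pairs $(\theta_{s,t},g_{s,t})$ are independent over $s$ and i.i.d. over $t$. Each estimate has a density bounded above and away from zero, and this density may depend on $s$. For $j<J$, the tail $\pi_j(\theta)=\Pr\{g>\gamma_j\mid\theta\}$ is the same for all receivers, takes values in $(0,1)$, and has a continuous positive derivative on $[0,1]$.

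Let $\bar I_\theta(p)=E[\ln(1+pg)\mid\theta]$ and $\theta^*=\max_s\theta_s$. Opportunistic scheduling with infinitely long codes achieves the sum rate
$$C_0=\max\{E\,\bar I_{\theta^*}(p(\theta^*)):\ p\ge0,\ E\,p(\theta^*)\le P\}.$$

**Theorem 3.** *In this model, for every fixed $S\ge2$ and channel-state feedback,*
$$C_{\rm sum}(\rho)=C_0+\Theta(\rho^{2/3})\qquad(\rho\to0).$$

*Proof.* See Appendix G. ∎

## IV. Rateless Codes with ACKs Only

Algorithm DSA uses long frames. We now show that the gain is also available with finite block-sizes, on the fading downlink without CSI.

We use the decoding model of [1], with zero reception overhead: a receiver decodes once its accumulated $K\ln(1+Pg_{s,t})$ reaches the message size. We depart from [1] by letting two receivers listen to the same codeword and learn of each other's ACKs. Pairs of receivers take turns in running the following cycle, with packets of $\ell KC$ nats.

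- **Race:** Send the XOR of one packet for each receiver with a rateless code. Stop at the first ACK and call its sender the winner, breaking ties by index. Do this $k$ times.
- **Resolution:** Send the $k$ losers' packets in a single rateless codeword, until both receivers have acknowledged it.

Each loser receives its packet directly, and each winner recovers its packet by an XOR.

**Theorem 4.** *Fix $k\ge2$, and let $L$ be the average block-size of this protocol in the above decoding model. The protocol uses at most $2/L$ ACKs per slot. As $\ell\to\infty$, it delivers equal rates whose sum is*
$$C+\Big(1-\frac1{\sqrt k}\Big)\sqrt{\frac{k}{k+1}}\ \sqrt{\frac{v(P)}{2\pi L}}+o(L^{-1/2}).$$

*Proof.* Let $\tau_s(\ell)$ be the number of slots that receiver $s$ needs to collect $\ell KC$ nats. By renewal theory [19, Ch. 2], $(\tau_s(\ell)-\ell)/\sqrt\ell$ converges in law to $\mathcal N(0,v(P)/C^2)$ and is bounded in $L^2$. The two receivers are independent, and the maximum of two independent standard normal variables has mean $1/\sqrt\pi$. The mean cycle length is therefore
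$$kE\min_s\tau_s(\ell)+E\max_s\tau_s(k\ell)=2k\ell-\frac{k-\sqrt k}{C}\sqrt{\frac{\ell\,v(P)}\pi}+o(\sqrt\ell).$$
Cycles are i.i.d., and each delivers $2k\ell KC$ nats. By the law of large numbers, the sum rate is
$$C+(1-k^{-1/2})\sqrt{v(P)/(4\pi\ell)}+o(\ell^{-1/2}).$$
A cycle has $k+1$ codewords, so $L\sim2k\ell/(k+1)$. Each codeword draws at most two ACKs. ∎

For identical concave utilities with positive slope at $C/S$, the total utility thus exceeds the infinite block-size benchmark by order $1/\sqrt L$. This is consistent with the outer bound in [1], which covers one listener per slot. Theorem 1 also gives the limit of all schemes with a given ACK frequency.

**Corollary 2.** *On the two-receiver fading downlink, let the channel-state feedback consist of identical pulses, at most one per receiver per slot, with expected total number at most $n/L$. As $L\to\infty$, the sum capacity is*
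$$C+(1+o(1))\sqrt{\frac{V(C/2)\ln L}{2L}} .$$

*Proof.* Let $h$ be the binary entropy function. By subadditivity and concavity, (1) holds with $\rho=2h(1/(2L))\sim(\ln L)/L$. Conversely, receiver 1 can convey any rate below $h(1/L)\sim(\ln L)/L$ through the positions of its pulses in the next frame. This delays Algorithm DSA by one frame and does not change its rates. Now apply Theorem 1. ∎

For two receivers, the gain of the race protocol is therefore within a factor $O(\sqrt{\ln L})$ of the largest gain possible with $O(1/L)$ ACKs per slot.

## V. Conclusion

For independent, identical receivers without CSI, the infinite block-size rate is the capacity at zero feedback. Under conditions (A) and (B), the capacity rises from that point as the square root of the feedback rate. For two fading or erasure receivers with channel-state feedback, we found the exact first-order capacity region, and deferred scheduling attains it.

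All of our results are asymptotic. For three or more receivers, for output-dependent feedback, and for imperfect CSI, we determined the order of the gain but not its coefficient. We also leave open whether ACKs triggered only by decoding can attain the factor $\sqrt{\ln L}$ in Corollary 2.

## Appendix A: Proof of Lemma 1

The $M_j$ are i.i.d. uniform, so the channel from $U$ to $Y_s$ is memoryless. Both receivers can therefore decode a common message of any rate below $I(U;Y_1)$ per group. Averaged over the fresh codebook, the tuples $(U_j,M_j,Y_{1,j},Y_{2,j})$ are i.i.d., whatever the common message is.

Let $T$ follow the rule in the algorithm. Comparing with a fair coin gives
$$I(T;\Xi)\le E\sum_{i\ge1}\frac{\varphi^{2i}}{2i(2i-1)}\le E[\varphi^2/2+\varphi^4/4]<m\rho.$$
We use channel simulation with shared randomness, a consequence of the soft-covering lemma [17]. It states that, at any description rate above $I(T;\Xi)$, one can produce $T^N$ so that $(\Xi^N,T^N)$ is within vanishing total variation of the i.i.d. law. We may therefore treat the labels as i.i.d. jointly with the other variables.

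Let $\kappa_s=E[\lambda_s;T=s]$ and $\eta>0$. Receiver $s$ lists all sequences $(m_j:T_j=s)$ with
$$\sum_{j:T_j=s}-\ln\Pr(m_j\mid U_j,Y_{s,j})\le N(\kappa_s+\eta).$$
The list has at most $e^{N(\kappa_s+\eta)}$ entries. By the law of large numbers, it contains the true sequence with probability tending to one. A random hash of $N(\kappa_s+2\eta)$ nats then identifies that sequence. Since $E\lambda_1=E\lambda_2$,
$$\kappa_1+\kappa_2=E\lambda_1-\tfrac12E[\varphi(\lambda_2-\lambda_1)].$$

Now $I(X;Y_1)=I(U;Y_1)+\ln Q-E\lambda_1$. As $\eta\to0$, the spare room in the common message, per group, therefore tends to
$$I(U;Y_1)-\ln Q-\kappa_1-\kappa_2-m\rho=I(X;Y_1)+\tfrac12E[\varphi(\lambda_2-\lambda_1)]-m\rho-2\ln Q.$$
Each receiver already gets $\ln Q$ nats per group. By (3), the spare room holds the remaining $mKR_s-\ln Q\ge0$ nats of both receivers. One extra frame carries the last update, and its cost vanishes as the number of frames grows.

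For the final claim, choose a bounded $\varphi_0(\Xi)$ with $E\varphi_0^2=1$ and $E[\varphi_0(\lambda_2-\lambda_1)]$ arbitrarily close to $\sigma$. Take $\varphi=\beta\varphi_0$ with $\beta=(1-o(1))\sqrt{2m\rho}$. ∎

## Appendix B: Proof of Lemma 2

By continuity of $V$, there is a periodic sequence $p_t\in[0,P]$ along which $\bar I(p_t)$ has average $\bar r<r$ and $v(p_t)$ has average $\bar v>V(r)-\varepsilon$. Let $m$ be a large multiple of the period, and let $Q=\lfloor e^{mKr}\rfloor$.

Let $\mathcal C$ consist of $Q$ independent Gaussian codewords with power $p_t$ in slot $t$. Let $X^o$ be an independent Gaussian block with power $P-p_t$. Set
$$U=(X^o,\mathcal C),\qquad X=X^o+\mathcal C_M .$$
Then $X$ has i.i.d. $\mathcal{CN}(0,P)$ entries, so $I(X;Y_1)=mKC$ exactly.

Let $Y'$ be the signal of receiver 1 with the contribution of $X^o$ removed. For fixed gains $g=g_1^m$, the chain rule gives
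$$i(g):=I(M;Y'\mid\mathcal C)=K\sum_{t\le m}\ln(1+p_tg_{1,t})-\delta(g),\qquad\delta(g)=I(\mathcal C;Y').$$
Let $\iota(x;y')$ be the information density of the Gaussian input with powers $p_t$, and write $\iota=\iota(\mathcal C_M;Y')$. Jensen's inequality over the unsent codewords gives
$$0\le\delta(g)=E\Big[\ln\frac1Q\sum_je^{\iota(\mathcal C_j;Y')}\,\Big|\,g\Big]\le E[\ln(1+e^\iota/Q)\mid g]\le\ln2+E[(\iota-\ln Q)^+\mid g].$$

The variable $\iota$ has mean $mK\bar r$, and it is a sum of i.i.d. finite-variance terms, one per period. Hence $(\iota-E\iota)^2/m$ is uniformly integrable. Since $\ln Q-E\iota$ grows linearly in $m$, it follows that $E\delta^2=o(m)$.

Finally, $\lambda_2$ is independent of $g$, so $E[\lambda_2-\lambda_1\mid g]=i(g)-Ei(g)$. Thus $\sigma=K\sqrt{m\bar v}+o(\sqrt m)$, and a large $m$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Drop the index $t$, and write $O=(W_1,Y_2^{t-1})$ and $O'=Y_{1,t+1}^n$. The bound $a(\gamma)\le\ln(1+P_t\gamma)$ is the Gaussian capacity bound.

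Realize the output $Y$ at gain $\gamma$ as a degraded version of the output $Y'$ at gain $\gamma'$. The noises in these outputs are independent of $(X,O,O')$. Hence
$$K[a(\gamma')-a(\gamma)]=I(X,O';Y'\mid Y,O)\ge I(X;Y'\mid Y,O,O')=K[b(\gamma')-b(\gamma)]\ge0.$$
It follows that $|f(\gamma')-f(\gamma)|\le\frac12|a(\gamma')-a(\gamma)|$. A variance is half the mean squared difference of two independent samples, so $4\operatorname{Var}_\mu f\le\operatorname{Var}_\mu a$.

The conditional entropy power inequality [18] states that
$$e^{h(X'+Z'\mid O)/K}\ge e^{h(X'\mid O)/K}+e^{h(Z')/K}$$
for vectors in $\mathbb C^K$ with $Z'$ independent of $(X',O)$. Here $h$ is differential entropy. Take $X'=X+Z/\sqrt{\gamma'}$, and let $Z'$ be white Gaussian with variance $1/\gamma-1/\gamma'$. Since $e^{h(X+Z/\sqrt\gamma\mid O)/K}=\pi e\cdot e^{a(\gamma)}/\gamma$, the function
$$u(\gamma)=(e^{a(\gamma)}-1)/\gamma$$
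is nonincreasing. Also $u\le P_t$. Therefore
$$a(\gamma')-a(\gamma)\le e^{a(\gamma')}-e^{a(\gamma)}\le(\gamma'-\gamma)u(\gamma')\le P_t(\gamma'-\gamma),$$
which completes (5).

Let $a^*(\gamma)=\ln(1+p_t\gamma)$. Since $u$ is nonincreasing, there is $\gamma_0\in[0,\infty]$ such that $a\ge a^*$ below $\gamma_0$ and $a\le a^*$ above it. The two functions have the same mean. If $\gamma_0=\infty$, they therefore agree $\mu$-almost everywhere. Otherwise, since $a+a^*$ is nondecreasing,
$$v(p_t)-\operatorname{Var}_\mu a=\mu\Big((a^*-a)\big(a^*+a-a^*(\gamma_0)-a(\gamma_0)\big)\Big)\ge0.\qquad∎$$

## Appendix D: Proof of Lemma 4

Given $\omega$, fixing an initial part of the transcript restricts $(g_1^n,g_2^n)$ to a product set. The two gain sequences thus remain conditionally independent. Moreover, a symbol from one receiver does not change the conditional law of the other receiver's gains.

Apply the chain rule forward in time for receiver 2 and backward in time for receiver 1. Since $g_1^n$ and $g_2^n$ are independent,
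$$\sum_tD_t=I(g_1^n;F\mid\omega)+I(g_2^n;F\mid\omega)\le I(g_1^n,g_2^n;F\mid\omega)\le n\rho.$$

Fix $t$. Reveal $(\omega,g_2^{t-1},g_{1,t+1}^n)$, and then the feedback symbols one at a time. Let $\phi_s^i$ be the analogue of $\phi_{s,t}$ after $i$ symbols. These are bounded martingales that start at zero, and only one of them moves at each step. Hence $\langle\phi_1^i,\phi_2^i\rangle$ is a martingale with mean zero.

Let $d(\phi)=\mu((1+\phi)\ln(1+\phi))$, defined on the compact set of possible $\phi$. This function is convex and continuous, and it is positive for $\phi\ne0$. Near zero, $d(\phi)\sim\|\phi\|^2/2$. We claim that there is $\eta>0$ such that, whenever $\min_s\|\phi_s\|\le\eta$,
$$d(\phi_1)+d(\phi_2)\ge(1-\varepsilon)\Big[\langle\phi_1,\phi_2\rangle+\tfrac12\|\phi_2-\phi_1\|^2\,1_{\{\max_s\|\phi_s\|\le\eta\}}\Big].\tag{6}$$

To see this, choose $\eta_0$ so that $d(\phi)\ge(1-\varepsilon)\|\phi\|^2/2$ for $\|\phi\|\le\eta_0$. The bracket in (6) is always at most $(\|\phi_1\|^2+\|\phi_2\|^2)/2$, so (6) holds if both norms are at most $\eta_0$. If one norm exceeds $\eta_0$, the left side is at least a positive constant, while the right side is $O(\eta)$ for $\eta\le\eta_0$. A small $\eta$ proves the claim.

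Stop when one of the norms first exceeds $\eta$, or at the end of the transcript. Let $\mathcal A_t$ be the event that neither norm ever exceeds $\eta$. Only one martingale moves at a time, so (6) applies at the stopping time. By convexity and data processing, the expectation of its left side is at most $D_t$. The inner product has expectation zero, which gives the bound on $E[\|\phi_{2,t}-\phi_{1,t}\|^2;\mathcal A_t]$. On $\mathcal A_t^c$ the left side of (6) is at least a positive constant, which gives the bound on $\Pr(\mathcal A_t^c)$. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

### A. Achievability

Fix $r,\varepsilon>0$. Lemmas 1 and 2 give every pair with $\min_sR_s\ge r$ and
$$R_1+R_2\le C+\sqrt{\rho\,(V(r)-\varepsilon)^+/2}-o(\sqrt\rho).$$
Time sharing covers $r=0$. The function $V$ is uniformly continuous and is constant for $r\geq C$. For each $\varepsilon$, a finite grid of values of $r$ therefore suffices, so the remainder is uniform in the rate pair.

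### B. Converse

We may assume $R_1+R_2>C$. Take $n$ so large that the last term of (4) is at most $\rho$. Expectations below include the uniform slot $t$. The terms $o(1)$ vanish as $\rho\to0$, uniformly over codes.

*A coarse bound.* Since $\int(\sqrt{d\nu}-\sqrt{d\mu})^2\le D(\nu\|\mu)$, the Cauchy–Schwarz inequality gives
$$\int w\,|d\nu-d\mu|\le\sqrt{2(\nu+\mu)(w^2)\,D(\nu\|\mu)}.$$
If the function $w\ge0$ is determined by $P_t$, then $E\nu_{s,t}(w^2)=E\mu(w^2)$. Hence every random function $f$ with $|f|\le w$ satisfies
$$|E(\nu_{2,t}-\nu_{1,t})(f)|\le\sqrt{8\rho\,E\mu(w^2)}.\tag{7}$$

*The power is nearly constant.* Apply (7) to $f_t$ with $w(\gamma)=\ln(1+P_t\gamma)$, for which $\mu(w^2)\le P_tEg$. By (4), $E\bar I(P_t)\ge C-c\sqrt\rho$. Let
$$\psi(p)=C+\bar I'(P)(p-P)-\bar I(p).$$
This function is convex and nonnegative, and it vanishes only at $P$. So $|p-P|\le\eta+c_\eta\psi(p)$ for every $\eta>0$. Since $EP_t\le P$, we have $E\psi(P_t)\le c\sqrt\rho$. Thus
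$$E|P_t-P|=o(1).\tag{8}$$

*Quantization.* Fix $\varepsilon\in(0,1)$. When $P_t\le2P$, Lemma 3 shows that $f_t$ is $P$-Lipschitz and that $|f_t(\gamma)|\le\ln(1+2P\gamma)$. Partition the gains into finitely many short intervals and one far tail, and discard the null cells. The partition can be chosen so that every such function differs from its cellwise $\mu$-average by at most a fixed $w_0$ with $\mu(w_0^2)\le\varepsilon^2$.

Let $\hat f_t$ be this cellwise average if $P_t\le2P$, and zero otherwise. Apply (7) to $f_t-\hat f_t$, with $w=w_0$ if $P_t\le2P$ and $w=\ln(1+P_t\gamma)$ otherwise. By (8), $E[P_t;P_t>2P]=o(1)$. Replacing $f_t$ by $\hat f_t$ in (4) therefore costs at most $4\varepsilon\sqrt\rho$ for small $\rho$.

*The main term.* We have
$$(\nu_{2,t}-\nu_{1,t})(\hat f_t)=\langle\phi_{2,t}-\phi_{1,t},\ \hat f_t-\mu(\hat f_t)\rangle ,$$
and this quantity is bounded for the fixed partition. Lemma 4 and the Cauchy–Schwarz inequality give
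$$E(\nu_{2,t}-\nu_{1,t})(\hat f_t)\le\sqrt{\frac{2\rho}{1-\varepsilon}\,E\operatorname{Var}_\mu\hat f_t}+c_\varepsilon\rho .$$
By Lemma 3, (8), and the uniform continuity of $v$ on $[0,2P]$,
$$4E\operatorname{Var}_\mu\hat f_t\le E[v(p_t);P_t\le2P]\le Ev(\min(p_t,P))+o(1)\le V(R_2)+o(1).$$
The last step uses (2) and $E\bar I(p_t)=E\mu(a_t)\le R_2$.

Substitute these bounds into (4) and use $E\bar I(P_t)\le C$. Since $\varepsilon$ is arbitrary,
$$R_1+R_2\le C+\sqrt{\rho V(R_2)/2}+o(\sqrt\rho).$$
Exchanging the receivers completes the converse. The formula for the sum capacity follows from the monotonicity and continuity of $V$. ∎

### C. The Erasure Channel

Let $g\in\{0,1\}$ indicate reception, and measure information in packets. Then (4) holds with $q$ in place of $E\bar I(P_t)$. Here $a_t(0)=b_t(0)=0$, while $a_t(1)$ and $b_t(1)$ are conditional entropies of the packet. Thus $0\le b_t(1)\le a_t(1)\le1$, and
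$$4\operatorname{Var}_\mu f_t\le q(1-q)a_t(1)^2\le(1-q)\mu(a_t),\qquad E\mu(a_t)\le\min(R_2,q).$$
Lemma 4 now gives the converse as above, with no need for quantization.

For achievability, repeat Appendix B with uniform packets. Let the inner codewords occupy a fraction of the slots slightly below $\min(r,q)/q$, and include the remaining packets in $U$. Each inner slot contributes mean $q$ and variance $q(1-q)$, which gives the stated $V$. ∎

## Appendix F: Proof of Theorem 2

### A. Achievability

Serve receivers 1 and 2 only, and choose $m\ge2$ with $mKC>2\ln2$. Let $U=(X_1,\dots,X_m)$ be i.i.d. from the law in (B). Let $M\in\mathbb Z_2$ decide whether the first two entries are swapped before transmission. We call this the *swap code*. The transmitted block is still i.i.d., so $I(X;Y_1)=mKC$.

Take $\Xi=(U,Y_1)$. Let $\xi=\Pr\{M=0\mid U,Y_1\}$, and let $h$ be the binary entropy function. By symmetry, $E[\lambda_2\mid U,M]$ does not depend on $M$. Hence
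$$E[\lambda_2-\lambda_1\mid U,Y_1]=E[h(\xi)\mid U]-h(\xi).$$

Fix a value of $U$ for which $\Gamma_{X_1}$ and $\Gamma_{X_2}$ are neither equal nor mutually singular. Let $\Lambda$ be their log-likelihood ratio. The log-odds of $\xi$ equal $\Lambda(y)-\Lambda(y')$, where $y,y'$ are the first two outputs.

Because the laws are not mutually singular, $\Lambda(y)$ and $\Lambda(y')$ fall in a common, arbitrarily short interval with positive probability. So $h(\xi)$ has essential supremum $\ln2$. Because the laws differ, $E[h(\xi)\mid U]<\ln2$. Hence $h(\xi)$ is not constant, and $\sigma>0$. Lemma 1 with $R_1=R_2$ gives a gain of at least $c\sqrt\rho$.

### B. Converse

All information quantities below are conditioned on $\omega$. Write $W=(W_1,\dots,W_S)$. Add a virtual receiver 0, with an independent copy of the channel, that sends no feedback. Fano's inequality and (1) give
$$nK\sum_sR_s-o(n)\le n\rho+\sum_sI(W_s;Y_s^n\mid W^{s-1},F).\tag{9}$$
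Given $(W,F)$, the output $Y_0^n$ has law $\prod_t\Gamma_{X_t}$ and is independent of the other outputs. Therefore
$$\sum_sI(W_s;Y_0^n\mid W^{s-1},F)=I(W;Y_0^n\mid F)\le nKC.\tag{10}$$

Given $(W,F)=(w,f)$, the law of the real outputs has density at most $1/\Pr(f\mid w)$ with respect to $\prod_{s,t}\Gamma_{X_t}$. Its average divergence from this product is thus at most $H(F\mid W)\le n\rho$. By superadditivity and the chain rule,
$$\sum_{s,t}E\,D\big(P_{Y_{s,t}\mid W,F,Y_s^{t-1}}\,\big\|\,\Gamma_{X_t}\big)\le n\rho.\tag{11}$$

Fix $s$, let $t$ be uniform, and put $O=(t,\omega,W^{s-1},F,Y_s^{t-1},Y_{0,t+1}^n)$. By telescoping as in Step Two, the $s$th terms of (9) and (10) differ by $n\Delta_s$, where
$$\Delta_s=I(W_s;Y_{s,t}\mid O)-I(W_s;Y_{0,t}\mid O).$$
Let $\mathsf P$ and $\tilde{\mathsf P}$ be the laws of $(W_s,O,Y_{s,t})$ and $(W_s,O,Y_{0,t})$, and let $\delta_s=D(\mathsf P\|\tilde{\mathsf P})$. By (11) and data processing, $\sum_s\delta_s\le\rho$.

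Put $\iota=\ln(d\tilde{\mathsf P}_{Y\mid W_s,O}/d\tilde{\mathsf P}_{Y\mid O})$. Using $\tilde{\mathsf P}_{Y\mid O}$ as the reference output law in the first mutual information gives
$$\Delta_s\le\delta_s+E_{\mathsf P}\iota-E_{\tilde{\mathsf P}}\iota .$$
We have $E_{\tilde{\mathsf P}}e^{-\iota}\le1$. By the Cauchy–Schwarz inequality,
$$\big(E_{\tilde{\mathsf P}}e^{\alpha\iota/2}\big)^2\le E_{\tilde{\mathsf P}}\Big(\frac{d\tilde{\mathsf P}_{Y\mid W_s,O}}{d\Gamma^0}\Big)^{\alpha}\;E_{\tilde{\mathsf P}}\Big(\frac{d\tilde{\mathsf P}_{Y\mid O}}{d\Gamma^0}\Big)^{-\alpha}\le B.$$
Indeed, the first factor is at most $B$ by (A) and the convexity of $x^{1+\alpha}$. The second is at most 1 by Jensen's inequality.

These two exponential moments imply $\ln E_{\tilde{\mathsf P}}\exp\{\beta(\iota-E_{\tilde{\mathsf P}}\iota)\}\le c\beta^2$ for $0<\beta\le\alpha/4$. The Donsker–Varadhan inequality then gives
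$$\Delta_s\le\delta_s+\delta_s/\beta+c\beta .$$
Take $\beta=\sqrt{\rho/S}$ and sum over $s$. For small $\rho$, we obtain $\sum_sR_s\le C+c\sqrt{S\rho}$. ∎

## Appendix G: Proof of Theorem 3

### A. Achievability

The optimal power $p(\theta)$ in the definition of $C_0$ equalizes $E[g/(1+pg)\mid\theta]$ wherever it is positive. It is therefore bounded and nondecreasing. It is also bounded away from zero on some interval $[\theta_0,1]$ with $0<\theta_0<1$.

Split this interval into cells of width $x$. For each cell, select the slots in which $\theta_1$ and $\theta_2$ lie in that cell and all other estimates are below $\theta_0$. The selected slots form a fraction $\Theta(x)$ of all slots. In the remaining slots, keep the policy that achieves $C_0$.

Consider a cell with left endpoint $\theta$. The gain laws are stochastically ordered. By scaling their signals and adding noise, receivers 1 and 2 can thus lower their gains to independent samples from the law at $\theta$. Use a constant power equal to the mean of $p(\theta^*)$ over these slots. By concavity and the smoothness of the $\pi_j$, these changes lose at most $cx$ per selected slot.

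Each cell is now a fading downlink with identical receivers, and we run Algorithm DSA on it with the Gaussian swap code. One value of $m$ works for all cells. Let $\mathcal E_+$ be the event that the first two gains of receiver 1 both equal $\gamma_J$, and $\mathcal E_-$ the event that both equal $\gamma_1$. Their probabilities are bounded below uniformly. Take
$$\varphi=\beta\big(1_{\mathcal E_+}/\Pr(\mathcal E_+)-1_{\mathcal E_-}/\Pr(\mathcal E_-)\big).$$
Then
$$E[\varphi(\lambda_2-\lambda_1)]=\beta\big[I(M;Y_1\mid U,\mathcal E_+)-I(M;Y_1\mid U,\mathcal E_-)\big]\ge c\beta .$$
The last bound holds because binary-input Gaussian mutual information is continuous and strictly increasing in the SNR, and the powers lie in a compact subset of $(0,\infty)$.

Spend all of the feedback on the selected slots, at rate $\rho'=\Theta(\rho/x)$ per selected slot. For small $\rho'$, inequality (3) with $\beta=c\sqrt{\rho'}$ gives a gain of at least $c\sqrt{\rho'}$ per selected slot. The net gain is at least
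$$c_1\sqrt{x\rho}-c_2x^2 .$$
Taking $x\sim\eta\rho^{1/3}$ with a small constant $\eta$ makes this at least $c\rho^{2/3}$.

### B. Converse

Let $\Omega$ consist of $\omega$ and all the estimates. Given $(\Omega,F)$, the inputs are functions of the messages, and the gains are independent of the messages. The error probability of receiver $s$ depends on the gains only through the conditional law of $g_s^n$. We may therefore couple these $S$ conditional laws in any way we like.

Generate the gains slot by slot. In slot $t$, draw one fresh uniform variable. For every $s$, let $g_{s,t}$ be the corresponding quantile of its law given $(\Omega,F,g_s^{t-1})$. Let $q_{s,j}$ be the probability of $\{g>\gamma_j\}$ under this law. Let $D$ be the sum over $s$ of the divergences of these laws from the laws given $\theta_{s,t}$ alone. For uniform $t$,
$$ED=\tfrac1n\sum_sI(g_s^n;F\mid\Omega)\le\rho .$$

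A receiver with gain $\max_sg_{s,t}$ that knows $\Omega$, $F$ and all the gains can simulate every real receiver. With $P_t=E[\|X_t\|^2\mid\Omega,F]/K$, Fano's inequality gives
$$\sum_sR_s\le E\ln\big(1+P_t\max_sg_{s,t}\big)+o_n(1).$$

Let $*$ be the receiver with the largest estimate in slot $t$. The quantity $E\ln(1+P_tg_{*,t})$ is unchanged by the coupling. By causality it equals $E\bar I_{\theta^*}(P_t)$, which is at most $C_0$ by concavity.

Under the coupling, the maximum gain exceeds $\gamma_j$ with conditional probability $\max_sq_{s,j}$. The increments of $\ln(1+P_t\gamma)$ between successive gain values are at most $\ln(\gamma_J/\gamma_1)$. Hence
$$\sum_sR_s\le C_0+c\,E\sum_{j<J}\sum_{s\ne*}(q_{s,j}-q_{*,j})^++o_n(1).$$

Let $\kappa=\min_{j,\theta}\pi_j'(\theta)>0$. Pinsker's inequality gives $q_{s,j}-q_{*,j}\le\sqrt D-\kappa(\theta^*-\theta_s)$. So, for every $x>0$,
$$(q_{s,j}-q_{*,j})^+\le\sqrt D\;1_{\{\theta^*-\theta_s\le x\}}+\frac{D}{4\kappa x}.$$
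The probability that some two estimates are within $x$ of each other is $O(x)$. By the Cauchy–Schwarz inequality, the gain over $C_0$ is at most $c(\sqrt{x\rho}+\rho/x)$. Take $x=\rho^{1/3}$. ∎
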